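# The Coding Delay of Dense Codes over Line Networks: Exact Distribution and Sharp Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time that a random linear network code (dense code) over $\mathbb F_q$ needs to carry $k$ message vectors across a line of $L$ links with regular transmissions and independent Bernoulli losses. We find its exact distribution, an upper bound valid at every message size, and a Tracy–Widom approximation whose accuracy depends on a single explicit parameter. For identical links with fixed success probability $p<1$, fixed $q$ and fixed failure probability, the coding delay exceeds $k/p$ by $(2+o(1))\sqrt{(1-p)kL}/p$ whenever $L\to\infty$ and $L=o(k)$. In this range we also determine the cost of the finite field and the fluctuations. The earlier upper bound on the excess was of order $(k^2L\log(kL))^{1/3}$. Fixed lengths, non-identical links, lossless links and Poisson schedules are treated as well.

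## I. Introduction

Dense codes achieve the min-cut capacity of line networks, as shown by Lun *et al.* [1]. The speed of this convergence is measured by the *coding delay*, the time at which the sink can decode. Its mean over the traffic, for a given code, is the *average coding delay*. If the worst link has success probability $p$, we call the excess of either delay over $k/p$ its *overhead*.

Pakzad *et al.* [2] bounded the average coding delay over two identical links. Dikaliotis *et al.* [3] treated any fixed number of links, assuming a unique worst link and, in effect, an infinite field. Heidarzadeh and Banihashemi [4], [5] removed both assumptions. The main theorem of [4] bounds the overhead of a binary dense code over $L$ identical links by $O((k^2L\log(kL/\epsilon))^{1/3})$, for fixed $p$ and with failure probability $\epsilon$. Its proof cuts time into intervals and discards some packets in each, and it gives no matching lower bound.

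We follow the ranks of the nodes and discard nothing. These ranks turn out to form a stochastic higher spin vertex model in the sense of Corwin and Petrov [6], and the decoding probability is one of its computable observables. Our contributions are as follows.

- For regular traffic with arbitrary Bernoulli losses and any finite field, we bound the coding delay and the average coding delay at every $k$, $L$ and $\epsilon$ (Theorem 1). We also compute the distribution of the coding delay exactly (Theorem 2).
- We show that this distribution is close to a Tracy–Widom law whenever an explicit parameter $\Lambda$ is large, uniformly in everything else (Theorem 3). For identical links with $p$ and $q$ fixed, this covers $k,L\to\infty$ at any relative speed.
- For identical links with $p<1$, $q$ and $\epsilon$ fixed, $L\to\infty$ and $L=o(k)$, we replace the bound of [4] by the equality (Theorem 5)
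$$pN_\epsilon=k+2\sqrt{(1-p)kL}+cL+\frac{\sqrt{(1-p)k}}{L^{1/6}}\,(x_\epsilon+o(1))+O\!\left(\frac{L^{3/2}}{\sqrt k}\right).\tag{1}$$
Here $N_\epsilon$ and $x_\epsilon$ are the $(1-\epsilon)$-quantiles of the coding delay and of the GUE Tracy–Widom law, and
$$c=1-p+\sum_{j\ge1}\left(\frac1{q^j-1}+\frac{p}{p+(1-p)q^j}\right).\tag{2}$$
- We derive the corresponding results for lossless and Poisson traffic (Theorems 7 and 8).

We borrow three tools from probability theory: a moment formula of Borodin and Petrov [7], Borodin's method of comparing vertex models with Schur measures [8], and a change of measure due to Emrah, Janjigian and Seppäläinen [9] (see also [10]). The main new analytic step is a pair of integration contours that works for all parameters at once. It is needed because a code approaches capacity when $L/k\to0$, and in that limit the saddle point runs into a singularity.

## II. Network Model and Problem Setup

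The nodes are $v_0,\dots,v_L$, and link $i$ goes from $v_{i-1}$ to $v_i$. The source $v_0$ holds $k\ge1$ message vectors over $\mathbb F_q$. Under *deterministic regular traffic*, each link carries one packet in each slot $t=1,2,\dots$. A packet on link $i$ arrives with probability $p_i\in(0,1]$, independently of everything else. We exclude the trivial case of a single lossless link.

Each packet is a linear combination of everything its sender holds, with independent uniform coefficients. Links have no delay, so a packet received in slot $t$ can be used in slot $t$. If it could be used only from slot $t+1$ on, the delay would increase in distribution by exactly $L-1$, as one sees by shifting the clock of link $i$ by $i-1$.

The *code* is the array of all coefficients, drawn independently of the losses; coefficients of erased packets go unused. The coding delay $T$ is the first slot at which the global encoding vectors at $v_L$ have rank $k$. The average coding delay is $\bar T=\mathbb E[T\mid\text{code}]$. As in [4], for $0<\epsilon<1$ their *$\epsilon$-constrained* versions $N_\epsilon$ and $\bar N_\epsilon$ are the least integers that $T$ and $\bar T$, respectively, exceed with probability at most $\epsilon$.

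We write
$$\tau=\frac1q,\quad p=\min_ip_i,\quad b_i=\frac{1-p_i}{p_i},\quad b=\frac{1-p}p,\quad (a;\tau)_n=\prod_{j=0}^{n-1}(1-a\tau^j).$$
Let $\mathcal D$ be the multiset consisting of the numbers $1+b_i\tau^j$ ($1\le i\le L$, $j\ge0$) and of $L-1$ copies of each number $1-\tau^j$ ($j\ge1$). All of them lie in $(0,1/p]$. Our results are expressed through
$$\psi(u)=ku+\sum_{d\in\mathcal D}\frac{|d-1|\,u}{u-d},\qquad u>1/p .\tag{3}$$
This function is strictly convex and tends to infinity at both ends of its domain. Let $u_*$ be its minimizer, and put
$$t_*=\psi(u_*),\qquad \sigma=\Big(\tfrac12u_*^2(u_*-1)^2\psi''(u_*)\Big)^{1/3},\qquad \Lambda=\frac{(u_*-1/p)\,\sigma}{u_*(u_*-1)}.\tag{4}$$

The GUE Tracy–Widom distribution function is $F_{\rm TW}(x)=\det(I-K_{\rm Ai})_{L^2(x,\infty)}$, where $K_{\rm Ai}$ is the Airy kernel [11]. We put $x_\epsilon=F_{\rm TW}^{-1}(1-\epsilon)$.

## III. Deterministic Regular Traffic: Arbitrary Parameters

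### A. The Rank Process

Regard the packets sent by the source as independent formal symbols. Let $R_i(t)$ be the rank, with respect to these symbols, of the packets at $v_i$ after slot $t$. Put $R_0=\infty$ and $R=R_L(t)$.

**Lemma 1.** *We have $R_i(0)=0$ for $i\ge1$. Given all earlier transmissions, $R_i(t)=R_i(t-1)+1$ with probability*
$$p_i\big(1-\tau^{R_{i-1}(t)-R_i(t-1)}\big),\tag{5}$$
*and otherwise $R_i(t)=R_i(t-1)$. The ranks of the global encoding vectors obey the same rule with $R_0=k$. Moreover,*
$$\Pr\{T\le t\}=\mathbb E\prod_{j=0}^{k-1}(1-\tau^{R-j}).\tag{6}$$

*Proof.* The span at $v_i$ is contained in the span at $v_{i-1}$, and the transmitted packet is uniform on the latter. It lies in a subspace of codimension $n$ with probability $\tau^n$. On the first link every received symbol is new. This gives (5).

The decoding matrix at the sink is the product of a matrix of rank $R$ and the independent uniform $t\times k$ matrix of source coefficients. Its rank is distributed as that of a uniform $R\times k$ matrix, which gives (6). ∎

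The product in (6) vanishes for $R<k$ and is at least $1-\tau^{R-k}$ for $R\ge k$. Hence
$$\Pr\{R<k\}\le\Pr\{T>t\}\le\mathbb E\min\{1,\tau^{R-k}\}.\tag{7}$$

One function governs both the upper bound and the limit law:
$$F_t(y)=(1+y)^t\,\frac{\prod_{i=1}^L(b_iy;\tau)_\infty}{(-\tau y;\tau)_\infty^{L-1}}.$$
Differentiating factor by factor gives
$$y\frac{d}{dy}\log\big(F_t(y)y^{-k}\big)=\frac{t-\psi(u)}u,\qquad u=1+\frac1y.\tag{8}$$

### B. An Upper Bound

The next lemma compares the network with a stationary tandem of queues, using the change of measure of [9].

**Lemma 2.** *If $0<y_1<y_2<1/b$ and $\vartheta=y_1/y_2$, then $\mathbb E\,\vartheta^{R}\le F_t(y_1)/F_t(y_2)$.*

*Proof.* Let $f_1(n)=p_1\mathbf 1\{n>0\}$, and let $f_i(n)=p_i(1-\tau^n)$ for $i\ge2$. Define the weights $w_1(n)=b_1^n$ and $w_i(n)=\prod_{j=1}^n\frac{b_i+\tau^j}{1-\tau^j}$ for $i\ge2$. They satisfy
$$w_i(n-1)=f_i(n)\big(w_i(n)+w_i(n-1)\big),\qquad n\ge1.\tag{9}$$
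Their generating functions are $Z_1(y)=1/(1-b_1y)$ and, by the $q$-binomial theorem, $Z_i(y)=(-\tau y;\tau)_\infty/(b_iy;\tau)_\infty$. Let $\pi_{i,y}(n)=w_i(n)y^n/Z_i(y)$.

Consider a queue with content $g\sim\pi_{i,y}$ and an independent arrival $a\sim\text{Bernoulli}(y/(1+y))$. Let it release one item with probability $f_i(g+a)$. Given $g+a=n\ge1$, identity (9) says that $a=1$ also has probability $f_i(n)$. So the pair (new content, output) has the same law as $(g,a)$. By induction over the slots, an i.i.d. input of this rate produces an i.i.d. output of the same rate. This is a version of Burke's theorem.

Now let $\tilde R_0$ count i.i.d. Bernoulli$(y_2/(1+y_2))$ arrivals. Let $\tilde R_i(0)=-(g_1+\dots+g_i)$ with independent $g_i\sim\pi_{i,y_1}$. Let $\tilde R_i$ rise in slot $s$ with probability $f_i(\tilde R_{i-1}(s)-\tilde R_i(s-1))$. Drive $R_i$ and $\tilde R_i$ by the same uniform random variables. The steps have size at most one and $f_i$ is nondecreasing, so $\tilde R_i\le R_i$ at all times.

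Write $\tilde R_L(t)=-\sum_ig_i+D$, where $D$ counts the outputs of the last queue. We have
$$\vartheta^{-n}\pi_{i,y_1}(n)=\pi_{i,y_2}(n)\,Z_i(y_2)/Z_i(y_1),$$
and $D$ is binomial when the initial contents have the laws $\pi_{i,y_2}$. Therefore
$$\mathbb E\,\vartheta^R\le\mathbb E\,\vartheta^{\tilde R_L(t)}=\Big(\frac{1+y_1}{1+y_2}\Big)^t\prod_i\frac{Z_i(y_2)}{Z_i(y_1)}=\frac{F_t(y_1)}{F_t(y_2)}\cdot\frac{(\tau b_1y_2;\tau)_\infty}{(\tau b_1y_1;\tau)_\infty}.$$
The last fraction is at most one. ∎

**Theorem 1.** *Let $1/p<u<u'$ with $u'-1\le q(u-1)$. For every integer $t\ge0$,*
$$\Pr\{T>t\}\le\exp\left(-\int_u^{u'}\frac{t-\psi(v)}{v(v-1)}\,dv\right).\tag{10}$$
*With $\kappa=\int_u^{u'}\frac{dv}{v(v-1)}$, both $N_\epsilon$ and $\bar N_\epsilon$ are at most $\max\{\psi(u),\psi(u')\}+\kappa^{-1}\ln(e/\epsilon)+2$.*

*Proof.* Take $y_1=1/(u'-1)$ and $y_2=1/(u-1)$. Then $\tau\le\vartheta<1$, so (7) gives $\Pr\{T>t\}\le\mathbb E\,\vartheta^{R-k}$. Lemma 2 and (8) now give (10).

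Let $s_0=\max\{\psi(u),\psi(u')\}+1+\kappa^{-1}\ln(1/\epsilon)$. By (10) and convexity, $\Pr\{T>s\}\le\epsilon e^{-\kappa(s-s_0)}$ for real $s\ge0$. This bounds $N_\epsilon$ and shows that $\mathbb E(T-s_0)^+\le\epsilon/\kappa$. Since $\bar T\le s_0+\mathbb E[(T-s_0)^+\mid\text{code}]$, Markov's inequality gives $\Pr\{\bar T>s_0+1/\kappa\}\le\epsilon$. ∎

### C. The Exact Distribution

We use the following result of Borodin and Petrov [7, Lemma 9.11], as stated in [8, Proposition 2.2]. In the notation of [8], take $Q=\tau$, $u_y=1$, $s_i\xi_i=-1/b_i$, $s_i^2=-c_i/b_i$ and $(M,N)=(L+1,t)$.

**Lemma 3** ([7]). *Let $0<p_i<1$ and $-b_i<c_i<0$. Consider $L$ initially empty queues in tandem, updated in order in each slot, with one arrival per slot at the first queue. If queue $i$ held $n$ items before the slot, it releases one with probability $p_i(1-c_i\tau^n)$ if it has just received an item, and with probability $p_i(1-\tau^n)$ otherwise. Let $R$ count the outputs of the last queue in $t$ slots. Then*
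$$\mathbb E\prod_{j=0}^{k-1}(1-\tau^{R-j})=\oint\!\cdots\!\oint\prod_{j<l}\frac{x_j-x_l}{x_j-\tau x_l}\prod_{j=1}^k\frac{\Phi(x_j)\,dx_j}{2\pi\mathrm i\,x_j},\tag{11}$$
*where every contour is a small clockwise circle around $1$, and*
$$\Phi(x)=\Big(\frac{1-\tau x}{1-x}\Big)^th(x),\qquad h(x)=\prod_{i=1}^L\frac{1-c_ix}{1+b_ix}.$$

Both sides of (11) are polynomials in the $c_i$ and are continuous in $p_i\in(0,1]$. So (11) remains true for $c_1=0$, $c_2=\dots=c_L=\tau$ and all $p_i\in(0,1]$. With these values the queues follow exactly the rule (5). We fix these values from now on.

**Theorem 2.** *Let $M$ be the $t\times t$ matrix whose $(j,l)$ entry, $0\le j,l<t$, is the coefficient of $s^j$ in*
$$(1-\tau+\tau s)^{l+L-1}\prod_{i=1}^L\frac{p_i}{1-(1-p_i)s}.$$
*Then*
$$\Pr\{T\le t\}=(\tau;\tau)_k\,\tau^{-k(k-1)/2}\,[\zeta^k]\det(I+\zeta M),$$
*where $[\zeta^k]$ extracts a coefficient. In particular, the law of $T$ does not depend on the order of the links.*

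*Proof.* By (6), the left side of (11) is $\Pr\{T\le t\}$. By the standard symmetrization identity [12, Proposition 3.2.2], the right side equals
$$\frac{(\tau;\tau)_k\,\tau^{-k(k-1)/2}}{k!}\oint\!\cdots\!\oint\det\Big[\frac1{x_j-\tau x_l}\Big]_{j,l=1}^k\prod_j\frac{\Phi(x_j)\,dx_j}{2\pi\mathrm i}.$$
The integral divided by $k!$ is $[\zeta^k]\det(I+\zeta\mathcal K)$ for the trace class operator
$$(\mathcal Kf)(x')=\oint\frac{\Phi(x)f(x)}{x-\tau x'}\frac{dx}{2\pi\mathrm i}.$$

Functions in the range of $\mathcal K$ are analytic on the disc bounded by the contour. For such an $f$, the value $\mathcal Kf(x')$ is the principal part of $\Phi f$ at $1$, evaluated at $\tau x'$. Thus $\mathcal K^2$ maps into the invariant space $\{A(x)/(1-\tau x)^t:\deg A<t\}$, and the determinant can be computed on that space.

There $\mathcal K$ multiplies the polynomial $A$ by $h$ modulo $(1-x)^t$ and then substitutes $\tau x$ for $x$. Reversing the order of these two maps does not change the determinant. The reversed map is
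$$A(x)\mapsto h(x)A(\tau x)\bmod(1-x)^t,\tag{12}$$
and its matrix in the basis of powers of $s=1-x$ is $M$. ∎

### D. The Limiting Distribution

Following the method of [8], we first replace $T$ by the first vacancy of a determinantal point process. For integers $n,n'\ge0$ let
$$K(n,n')=\frac1{(2\pi\mathrm i)^2}\oint_{\Gamma_0}\oint_{\Gamma_1}\frac{F_t(z)\,y^{n}}{F_t(y)\,z^{n'}}\,\frac{dy\,dz}{z(y-z)}.\tag{13}$$
Both contours are positively oriented. The $z$-contour $\Gamma_0$ encloses $0$ and no pole of $F_t$. The $y$-contour $\Gamma_1$ encloses $\Gamma_0$ and $-1$, and no other zero of $F_t$. Put $D_t(m)=\det(I-K)_{0\le n,n'<m}$.

**Lemma 4.** *For integers $t\ge1$ and $1\le g\le k/2$,*
$$D_t(k+3g)-4\tau^g\le\Pr\{T\le t\}\le D_t(k-2g)+3\tau^g.$$

*Proof.* Let $H(x)=F_t(-x)/(1-x)^t=\sum_nH_nx^n$, with $H_n=0$ for $n<0$. This series converges for $|x|<q$, and $H(\tau x)/H(x)=h(x)$. Choose a random set $X=\{n_1<\dots<n_t\}\subset\mathbb Z_{\ge0}$ with probability proportional to
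$$\det[H_{n_l-j}]\cdot\det\Big[\binom{n_l}{j}\Big],\qquad 1\le l\le t,\quad 0\le j<t.$$
This is a Schur measure [13]. The second determinant is a positive multiple of a Vandermonde determinant. The first is nonnegative, because $H$ is a product of factors $1+ax$ and $(1-ax)^{-1}$ with $a\ge0$, each of which has a totally nonnegative Toeplitz matrix.

Pairing the coefficients of a series with $\binom nj$ gives its $j$th Taylor coefficient at $1$. So the Gram matrix of the two families is the matrix of the map $A\mapsto HA\bmod(1-x)^t$. It is invertible since $H(1)>0$. The Cauchy–Binet formula and (12) give the first equality in
$$\mathbb E\prod_{n\in X}(1+\zeta\tau^n)=\det(I+\zeta M)=\mathbb E\prod_{0\le n<R}(1+\zeta\tau^n).$$
The second follows from Theorem 2, (6) and the finite $q$-binomial theorem. Divide by $\prod_{n\ge0}(1+\zeta\tau^n)$ and set $\zeta=\tau^{-m}$:
$$\mathbb E\prod_{n\notin X}\frac1{1+\tau^{n-m}}=\mathbb E\prod_{n\ge R}\frac1{1+\tau^{n-m}}.$$

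Such a product, over a set with least element $n_0$, lies between $\mathbf 1\{n_0\ge m+g\}-2\tau^g$ and $\mathbf 1\{n_0>m-g\}+\tau^g$. Let $\xi=\min(\mathbb Z_{\ge0}\setminus X)$. Taking $m=k+2g$ and $m=k-g$, and using (7), we obtain
$$\Pr\{\xi\ge k+3g\}-4\tau^g\le\Pr\{T\le t\}\le\Pr\{\xi\ge k-2g\}+3\tau^g.$$

It remains to show that $\Pr\{\xi\ge m\}=D_t(m)$. A measure given by a product of two determinants is determinantal, and its kernel is obtained by inverting the Gram matrix [14]. Here, after the substitution $x=-z$, which only conjugates the kernel by signs, this gives
$$P(n,n')=[z^{n'}]\Big(F_t(z)\cdot\text{principal part at $-1$ of }z^n/F_t(z)\Big).$$
The residues of (13) at $y=z$ and $y=-1$ give $K=I-P$. Finally, $\xi\ge m$ means $\{0,\dots,m-1\}\subset X$, and this has probability $\det[P(n,n')]_{0\le n,n'<m}$. ∎

**Lemma 5.** *Take any sequence of parameters $(k,L,q,p_1,\dots,p_L)$ along which $\Lambda\to\infty$. Fix $x\in\mathbb R$, let $t=\lfloor t_*+\sigma x\rfloor$, and let $m$ be an integer with $m-k=o(\sigma/u_*)$. Then $D_t(m)\to F_{\rm TW}(x)$.*

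*Proof.* Constants denoted by $C$ depend only on $x$, and all estimates are for sufficiently large $\Lambda$.

*Step 1: scales.* Put
$$A_d=\frac{|d-1|\,d}{(u_*-d)^2},\qquad G(u)=\sum_{d\in\mathcal D}\frac{A_d}{u-d},\qquad G_*=G(u_*)=\tfrac12\psi''(u_*).$$
The equation $\psi'(u_*)=0$ says $\sum_dA_d=k$. Expanding (3) term by term then gives $\psi(u)-t_*=(u-u_*)^2G(u)$. Let $\delta=u_*-1/p$, $\eta=u_*(u_*-1)/\sigma$ and $\nu=\sigma/u_*$. By (4),
$$\Lambda=\frac\delta\eta,\qquad \nu=\frac{u_*-1}\eta=\frac{G_*\eta^2}{u_*}\ge\Lambda,\qquad k\ge\delta G_*\ge\Lambda^2\nu.\tag{14}$$
In particular $m/\nu\to\infty$ and $t_*\ge ku_*\ge\Lambda^2\sigma$.

Let $y_*=1/(u_*-1)$, and let $W(y)$ be $F_t(y)y^{-m}$ divided by its value at $y_*$. By (8),
$$\log W(y)=S(y)+(t-t_*)\log\frac{1+y}{1+y_*}-(m-k)\log\frac y{y_*},\tag{15}$$
where $S(y_*)=0$ and $yS'(y)=-(u-u_*)^2G(u)/u$, with $u=1+1/y$.

Substitute $y=y_*e^{-w/\nu}$ with $w$ bounded. Then $u-u_*=\eta w(1+o(1))=o(\delta)$. Hence $G(u)\sim G_*$ and $u\sim u_*$, and (14) gives $dS/dw=w^2(1+o(1))$. Therefore, locally uniformly in $w$,
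$$W(y_*e^{-w/\nu})\to e^{w^3/3-xw}.\tag{16}$$

*Step 2: the outer contour.* Put $\rho=1/u_*$. Let $\Gamma_1$ consist of the points $y=y_*e^{s\pm\mathrm i\theta}$, with $s\ge0$ and $0\le\theta\le\pi$, for which $|1+y|=(1+y_*)e^{\rho s}$. Equivalently,
$$4\rho(1-\rho)\sin^2\frac\theta2=e^{-s}\big[(1-\rho+\rho e^s)^2-e^{2\rho s}\big].\tag{17}$$
The derivative of the right side, multiplied by $e^{(1-2\rho)s}$, is
$$\rho^2e^{2(1-\rho)s}-(1-\rho)^2e^{-2\rho s}-(2\rho-1).$$
This vanishes at $s=0$ and is increasing. The right side of (17) is also unbounded, so $\theta$ increases from $0$ to $\pi$ over a bounded range of $s$.

Thus $\Gamma_1$ is a simple closed curve around $0$, contained in $\{|y|\ge y_*\}$. It meets the positive axis only at $y_*<1/b$. It meets the negative axis at a point with $|1+y|>1$, so it encloses $-1$.

The right side of (17), divided by $\rho(1-\rho)s^2$, is entire in $(\rho,s)$ and equals $1$ at $s=0$. So there is an absolute constant $s_0>0$ such that, uniformly in $\rho$,
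$$\theta'(s)=1+O(s),\qquad 0\le s\le s_0.\tag{18}$$

The function $\Omega=\log(1+y)-\rho\log y$ has constant real part on $\Gamma_1$. Also
$$dS=u_*(u-u_*)G(u)\,d\Omega,\qquad d\log y=-\frac{uu_*}{u-u_*}\,d\Omega.$$
Since $d\Omega$ is purely imaginary along $\Gamma_1$, at the non-real points of $\Gamma_1$ we get
$$\frac{d\operatorname{Re}S}{ds}=\frac{\operatorname{Im}[(u-u_*)G(u)]}{\operatorname{Im}[-u/(u-u_*)]}=\frac{|u-u_*|^2}{u_*}\sum_d\frac{A_d\,(u_*-d)}{|u-d|^2}.$$
Every term is nonnegative, whatever the links are. Put $r=\nu s$. We have
$$|u-d|\le(u_*-d)\Big(1+\frac{|u-u_*|}\delta\Big),\qquad |u-u_*|\ge(u_*-1)(1-e^{-s})\ge\frac\eta2\min\{r,\Lambda\}.$$
With (14), these give
$$\frac{d\operatorname{Re}S}{dr}\ge\Big(\frac\eta{|u-u_*|}+\frac1\Lambda\Big)^{-2}\ge\frac{\min\{r,\Lambda\}^2}9.$$
On $\Gamma_1$, the other two terms of (15) have total real part $(x+o(1))r$. Consequently
$$|W(y)|^{-1}\le Ce^{-r}\quad\text{on }\Gamma_1.\tag{19}$$

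Finally, $\nu|dy|/|y|\le dr+\nu|d\theta|$. For $s\le s_0$ this is $O(dr)$ by (18). Since $\theta$ is monotone, the part $s>s_0$ contributes $O(\nu e^{-\nu s_0})=o(1)$ to $\int_{\Gamma_1}|W|^{-1}\nu|dy|/|y|$.

*Step 3: the inner contour.* Put $u_1=u_*+\eta$. Let $\Gamma_0$ be the circle of points $z=1/(v-1)$ with $v=u_1e^{\mathrm i\phi}$, $|\phi|\le\pi$. It encloses $0$ and no point of $(-\infty,-1]$. On it $|z|\le z_1:=y_*/(1+1/\nu)$, so it lies inside $\Gamma_1$. In terms of $v$,
$$W(z)=\text{const}\cdot v^t(v-1)^{m-t}\prod_{d>1}\frac{v-d}{v-1}\prod_{d<1}\frac{v-1}{v-d}.$$
Let $\chi_d=4du_1/(u_1-d)^2$, which increases with $d$, and let $f(\chi)=\frac12\ln(1+\chi\sin^2(\phi/2))$. Then $\ln(|v-d|/(u_1-d))=f(\chi_d)$. Since $f$ is nondecreasing and $f(\chi)/\chi$ is nonincreasing,
$$\ln\Big|\frac{W(z)}{W(z_1)}\Big|=(m-t)f(\chi_1)+\sum_d|f(\chi_d)-f(\chi_1)|\le\frac{B}{\chi_1}f(\chi_1),$$
where $B=(m-t)\chi_1+\sum_d|\chi_d-\chi_1|$.

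Comparing the terms of order $\phi^2$ in the equality above shows that $B=-4(v\partial_v)^2\log W$ at $v=u_1$. Now $v\partial_vS=(v-u_*)^2G(v)/(v-1)$, so $(v\partial_v)^2S\sim2u_*^2/\eta^2$ at $u_1$. Also $\chi_1\sim4u_*/(\eta\nu)^2$. Hence
$$B/\chi_1=-(2+o(1))u_*\nu^2+O(|t-t_*|+|m-k|)\le-u_*\nu^2.$$
Put $\beta=u_1\phi/\eta$. By (16), $|W(z_1)|\le C$. Bernoulli's inequality then gives
$$|W(z)|\le C\big(1+\chi_1\sin^2(\phi/2)\big)^{-u_*\nu^2/2}\le\frac{C}{1+\beta^2/10}.\tag{20}$$
Moreover $\nu|dz|/|z|\le|d\beta|$. For fixed $\beta$, we have $z=y_*e^{-w'/\nu}$ with $w'\to1+\mathrm i\beta$.

*Step 4: convergence.* For $n,n'<m$ put $a=(m-n)/\nu$ and $a'=(m-n')/\nu$. The kernel $\tilde K(n,n')=y_*^{n'-n}K(n,n')$ has the same principal minors as $K$, and
$$\tilde K(n,n')=\frac1{(2\pi\mathrm i)^2}\oint_{\Gamma_0}\oint_{\Gamma_1}\frac{W(z)}{W(y)}\Big(\frac{y_*}y\Big)^{\nu a}\Big(\frac z{y_*}\Big)^{\nu a'}\frac{dy\,dz}{z(y-z)}.$$
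On the contours, $|y_*/y|\le1$, $|z/y_*|^{\nu a'}\le e^{-a'/2}$ and $|y-z|\ge|y|/(\nu+1)$. Steps 2 and 3 therefore give $|\nu\tilde K(n,n')|\le Ce^{-a'/2}$.

The bounds (19) and (20) also justify dominated convergence. When $a$ and $a'$ converge, (16) and (18) give
$$\nu\tilde K(n,n')\to\frac1{(2\pi\mathrm i)^2}\iint\frac{e^{w'^3/3-(x+a')w'}}{e^{w^3/3-(x+a)w}}\,\frac{dw\,dw'}{w'-w}=K_{\rm Ai}(x+a,x+a').$$
Here $w'$ runs over $1+\mathrm i\mathbb R$ and $w$ over the two rays $\arg w=\pm3\pi/4$. Both contours come out oriented downward, and we have reversed both.

Expand $D_t(m)$ in principal minors of $\tilde K$. Each term is a Riemann sum of mesh $1/\nu$. By Hadamard's inequality the term of order $j$ is at most $C^jj^{j/2}/j!$, with an exponentially decaying majorant in each variable. So the series converges to the Fredholm series of $F_{\rm TW}(x)$. ∎

Lemmas 4 and 5 together give the main result.

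**Theorem 3.** *There is a nonincreasing function $\omega$ with $\omega(\Lambda)\to0$ as $\Lambda\to\infty$ such that, for all $k$, $L$, $q$ and $p_1,\dots,p_L$,*
$$\sup_{x\in\mathbb R}\big|\Pr\{T\le t_*+\sigma x\}-F_{\rm TW}(x)\big|\le\omega(\Lambda).$$
*In particular, for fixed $\epsilon$ we have $N_\epsilon=t_*+\sigma(x_\epsilon+o(1))$ as $\Lambda\to\infty$.*

*Proof.* Along any sequence with $\Lambda\to\infty$, apply Lemma 4 with $g=\lfloor\sqrt\nu\rfloor$, which (14) permits. Lemma 5 gives convergence for each $x$. The convergence is uniform in $x$ because $F_{\rm TW}$ is a continuous distribution function. Since the sequence was arbitrary, the supremum of the error over all parameters with $\Lambda\ge\Lambda_0$ tends to zero as $\Lambda_0\to\infty$. ∎

## IV. Deterministic Regular Traffic with Bernoulli Losses

We first give simple conditions under which $\Lambda$ is large.

**Lemma 6.** *If $p<1$ and $J$ links have $p_i=p$, then $\Lambda^3\ge\min\{k/8,\,(1-p)J/4\}$. If $p=1$, then $\Lambda^3\ge\min\{k/8,\,(L-1)/(32q)\}$.*

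*Proof.* In the notation of Lemma 5, $\Lambda^3=\delta^3G_*/(u_*(u_*-1))$ and $G_*\ge k/u_*$. If $u_*\ge2/p$, then $\Lambda^3\ge k(\delta/u_*)^3\ge k/8$.

Suppose $u_*<2/p$. If $p<1$, the terms with $d=1/p$ give $\delta^3G_*\ge J(1-p)/p^2$, and the claim follows. If $p=1$, then $\delta=u_*-1<1$. Choose $j\ge1$ with $\tau\delta<\tau^j\le\delta$. The terms with $d=1-\tau^j$ give $G_*\ge(L-1)\tau/(16\delta^2)$, which suffices. ∎

### A. Identical Links

Let $p_i=p<1$ for all $i$, and substitute $u=1/p+b\alpha$ with $\alpha>0$. Separating the terms with $d=1/p$ in (3) gives
$$p\psi(u)=k+(1-p)k\alpha+\frac L\alpha+\Theta(\alpha),\qquad \Theta(\alpha)=(1-p)L+\sum_{d<1/p}\frac{p\,|d-1|\,u}{u-d}.\tag{21}$$
The function $\Theta$ is decreasing. With $c$ as in (2),
$$\Theta(0)=cL-\sum_{j\ge1}\frac p{p+(1-p)q^j}\le cL.$$

**Theorem 4.** *Consider identical links with $p<1$. Let $\ell=\ln(e/\epsilon)$ and $\ell'=\ell+\sqrt{L\ell}$. For all $k$, $L$, $q$ and $\epsilon$, both $N_\epsilon$ and $\bar N_\epsilon$ are at most*
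$$\frac1p\Big(k+\big(2\sqrt L+3\sqrt\ell\,\big)\sqrt{(1-p)(k+2\ell')}+cL+4\ell'\Big)+2.$$

*Proof.* Let $\gamma=\ell/\ell'\le1$. Apply Theorem 1 with $u=1/p+b\alpha$ and $u'=1/p+b(1+\gamma)\alpha$, which satisfy $u'-1\le2(u-1)$. From $\kappa\ge(u'-u)/(u'(u'-1))$ we get
$$p\ell/\kappa\le\ell'\big(1/\alpha+4+2(1-p)(1+\gamma)\alpha\big).$$
By (21), the quantity $p\big(\max\{\psi(u),\psi(u')\}+\ell/\kappa\big)$ is then at most
$$k+(1-p)(1+\gamma)(k+2\ell')\alpha+(L+\ell')/\alpha+cL+4\ell'.$$
Minimize over $\alpha$, and use $(1+\gamma)(L+\ell')\le L+2\sqrt{L\ell}+2\ell\le(\sqrt L+\frac32\sqrt\ell)^2$. ∎

The next theorem shows that the constant $2$ in the leading term is exact, and that $cL$ is the true linear term.

**Theorem 5.** *Consider identical links, with $p<1$, $q$ and $\epsilon$ fixed, and let $k\to\infty$.*

*(a) If $L\to\infty$ at any speed, then $N_\epsilon=t_*+\sigma(x_\epsilon+o(1))$.*

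*(b) If $L\to\infty$ and $L=o(k)$, then (1) holds, and $p\bar N_\epsilon-k\sim2\sqrt{(1-p)kL}$.*

*(c) If $L$ is fixed, then $(pT-k)/\sqrt{(1-p)k}$ converges in law to the largest eigenvalue of an $L\times L$ Hermitian matrix $Y$ with density proportional to $e^{-\operatorname{tr}Y^2/2}$.*

*Proof.* Part (a) follows from Theorem 3 and Lemma 6.

(b) In (21), $\Theta'$ and $\Theta''$ are $O(L)$, uniformly in $\alpha\ge0$. So the minimizer satisfies $\alpha_*\sim\sqrt{L/((1-p)k)}$, and
$$pt_*=k+2\sqrt{(1-p)kL}+cL+O(1+L^{3/2}k^{-1/2}).$$
Also $\psi''(u_*)/2\sim L/(pb^2\alpha_*^3)$, so $p\sigma\sim\sqrt{(1-p)k}\,L^{-1/6}\to\infty$. With (a), this proves (1).

The upper bound on $\bar N_\epsilon$ is Theorem 4. For the lower bound, let $T'$ be the time of the $k$th success on the last link. Then $T'\le T$, and $T'$ is independent of the code, with mean $k/p$ and variance $O(k)$. Hence the nonnegative variable $p(T-T')/(2\sqrt{(1-p)kL})$ tends to $1$ in probability. Its conditional mean given the code is therefore at least $1-o(1)$, with probability tending to one. That conditional mean is $(p\bar T-k)/(2\sqrt{(1-p)kL})$.

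(c) This case reduces to known results on tandem queues. Let $B_i(t)$ count the successes on link $i$ up to slot $t$, and let
$$R^\circ=\min_{0=t_0\le t_1\le\dots\le t_L=t}\ \sum_{i=1}^L\big(B_i(t_i)-B_i(t_{i-1})\big).$$
We always have $R_i(s)\le\min\{R_i(s-1)+B_i(s)-B_i(s-1),\,R_{i-1}(s)\}$, so $R\le R^\circ$. By (5), outside an event of probability at most $Lt\tau^g$, the reverse inequality holds for all $i$ and $s\le t$ once $R_{i-1}(s)$ is replaced by $R_{i-1}(s)-g$. Then $R\ge R^\circ-Lg$. Take $g=\lceil2\log_2t\rceil$.

By Donsker's theorem, as in [15], $(pt-R^\circ)/\sqrt{p(1-p)t}$ converges in law to $\max\sum_i(\mathsf B_i(s_i)-\mathsf B_i(s_{i-1}))$. Here the $\mathsf B_i$ are independent standard Brownian motions, and the maximum is over $0=s_0\le\dots\le s_L=1$. This maximum has the law of the stated eigenvalue [16], [17]. Now apply (7). ∎

### B. Non-Identical Links

Only the worst links contribute to the square-root term of the upper bound.

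**Theorem 6.** *Suppose that $p<1$ and that exactly $J$ links have $p_i=p$. The bound of Theorem 4 holds with $L$ replaced by $J$ in $\sqrt L$ and in $\ell'$, and with $cL$ replaced by*
$$\Theta_0=(1-p)J+\sum_{d\in\mathcal D,\ d<1/p}\frac{|d-1|}{1/p-d}.$$
*If $\epsilon$ is fixed, $k\to\infty$ and $(1-p)J\to\infty$, then $N_\epsilon=t_*+\sigma(x_\epsilon+o(1))$, however the field and the other links vary.*

*Proof.* As in (21), $p\psi(1/p+b\alpha)\le k+(1-p)k\alpha+J/\alpha+\Theta_0$. The proof of Theorem 4 uses nothing else about $\psi$. The second claim follows from Theorem 3 and Lemma 6. ∎

## V. Deterministic Regular Lossless Traffic

Without losses, the whole overhead comes from the finite field.

**Theorem 7.** *Let $p_i=1$ for all $i$, and fix $q$ and $\epsilon$. If $k,L\to\infty$, then $N_\epsilon=t_*+\sigma(x_\epsilon+o(1))$. For all sufficiently large $L$, uniformly in $k\ge L$,*
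$$N_\epsilon=k+(L-1)\log_q(k/L)+O(L).$$

*Proof.* Theorem 3 and Lemma 6 give the first claim. They also give $N_\epsilon=t_*+O(\sigma)$ when $k\ge L$ and $L$ is large. With $y=1/(u-1)$,
$$\psi(u)=\Big(1+\frac1y\Big)\Big(k+(L-1)\sum_{j\ge1}\frac y{q^j+y}\Big),$$
and the sum is $\log_q(1+y)+O(1)$. The choice $y=k/L$ gives the required upper bound on $t_*$. For every $y>0$,
$$\psi\ge k+k/y+(L-1)\log_qy-O(L)\ge k+(L-1)\log_q(k/L)-O(L).$$
Finally, with $\delta=u_*-1$ we have $k\le L\sum_{j\ge1}\tau^j/(\delta+\tau^j)^2\le4L/\delta$. Hence $u_*\le5$, and (14) gives $\sigma^3=u_*^2\delta^2G_*\le u_*^2\delta k\le100L$. ∎

## VI. Poisson Traffic: Lossless or Bernoulli Losses

Now let the transmissions on link $i$ form a Poisson process of rate $\lambda_i$, independently across links. The successful ones have rate $\mu_i=\lambda_ip_i$. Put $\mu=\min_i\mu_i$, and redefine
$$\psi(u)=ku+\sum_{i=1}^L\sum_{j\ge0}\frac u{\mu_iq^ju-1},\qquad u>1/\mu.$$
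With $u_*$ its minimizer, put $t_*=\psi(u_*)$, $\sigma=(u_*^4\psi''(u_*)/2)^{1/3}$ and $\Lambda=(u_*-1/\mu)\sigma/u_*^2$.

**Theorem 8.** *For Poisson traffic, $t\ge0$ and $1/\mu<u<u'<qu$,*
$$\Pr\{T>t\}\le\exp\Big(-\int_u^{u'}\frac{t-\psi(v)}{v^2}\,dv\Big).$$
*Moreover, $\sup_x|\Pr\{T\le t_*+\sigma x\}-F_{\rm TW}(x)|\le\omega(\Lambda/2)$. If $J$ links have $\mu_i=\mu$, then $\Lambda^3\ge\min\{k/8,J/4\}$.*

*Proof.* Keep $k$, $L$, $q$ and the $\mu_i$ fixed. The ranks of the global encoding vectors form a finite Markov chain, with some generator $\mathcal Q$. Under regular traffic with success probabilities $\Delta\mu_i$, Lemma 1 gives the transition matrix $I+\Delta\mathcal Q+O(\Delta^2)$. So the delay $T_\Delta$ of that network satisfies $\Delta T_\Delta\to T$ in law as $\Delta\to0$.

By (3), $\Delta\psi_\Delta(u/\Delta)\to\psi(u)$ locally uniformly, together with the derivatives. Hence $\Delta t_{*,\Delta}$, $\Delta\sigma_\Delta$ and $\Lambda_\Delta$ converge to $t_*$, $\sigma$ and $\Lambda$. The claims follow by letting $\Delta\to0$ in (10), Theorem 3 and Lemma 6. ∎

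## VII. Comparison with the Existing Literature

### A. Identical Links

Fix $p<1$, $q=2$ and $\epsilon$, and let $L=o(k)$. The overhead bound of [4] has order $(k^2L\log(kL))^{1/3}$. Theorem 4 lowers it by a factor of order $(k/L)^{1/6}(\log k)^{1/3}$, and Theorem 5 supplies the exact asymptotics. For the average coding delay, [4] gives $O(\sqrt{kL\log(kL)})$, and we remove the logarithm.

The gap between its two bounds led [4] to suggest that the coding delay might be much larger than its average. By Theorem 5(b), the two overheads are asymptotically equal when $L\to\infty$ in this range.

Over an infinite field, or with perfect feedback, the delay is a geometric last passage time. Johansson [18] found its Tracy–Widom limit for $L$ proportional to $k$, and Chen and Wang [19] use this last passage model for erasure cascades with global state information. Its centering is $(k+2\sqrt{(1-p)kL}+(1-p)L)/p$. So the series in (2) is the cost of the finite field, in packets per link. It is about $2.37$ for $q=2$ and $p=1/2$. The total cost exceeds the fluctuations once $L\gg k^{3/7}$, and from there on the infinite-field model has the wrong centering.

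For lossless links, [4] states an overhead bound that does not depend on $k$. Theorem 7 shows that a term of order $L\log k$ is missing from it when $k$ is large compared with $L$. Such a term is present in the lemma from which that bound is derived. The case $L=2$ concerns the rank of one random triangular matrix, a problem studied in detail by Van Peski [20].

Under Poisson traffic, the rank process is the $q$-TASEP with parameter $\tau$. For identical links and $L$ proportional to $k$, the limit law in Theorem 8 is therefore due to Ferrari and Vető [21] and Barraquand [22]. Borodin [8] proved such limits for two other homogeneous vertex models. These results keep the ratio of length to time fixed, so they do not reach the range $L=o(k)$ in which the code approaches capacity.

### B. Non-Identical Links

Consider a fixed network with a unique worst link, and let $\epsilon$ decay polynomially in $k$. The overhead bound of [4] has order $(k^2\log k)^{1/3}$. Over an infinite field, [3] gives deviations of order $k^{1/2+\delta}$ for each $\delta>0$, with failure probability $O(1/k)$. Theorem 6 gives an overhead of $O(\sqrt{k\log k})$ over every finite field, and it does not need the worst link to be unique.

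For the *average* coding delay with a unique worst link, the bounds stated in [3] and [4] are smaller than that of Theorem 6, and we claim no improvement there.

The analysis in [3] relies on the interchangeability of queues in tandem [23]. Theorem 2 shows that the links remain interchangeable over a finite field.
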